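\documentclass[aps,pra,onecolumn,notitlepage]{revtex4-2}
\usepackage{amsmath,amssymb,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1|#2\rangle}
\newcommand{\pr}[1]{|#1\rangle\langle #1|}
\newcommand{\est}{\mathrm{est}}
\newcommand{\artanh}{\operatorname{artanh}}
\begin{document}

\title{Error probability in adaptive quantum tomography: exact rates at finite thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The probability that a tomographic estimate misses the true state by more than a threshold $\epsilon$ decays exponentially in the number of trials. For experiments that measure one copy at a time, the best rate of decay has been known only as $\epsilon\to0$ or up to constant factors. We obtain exact rates at fixed $\epsilon$. For pure states in dimension $d$ and an infidelity threshold $\epsilon\le\min\{1/d,1/16\}$, adaptive single-copy measurements attain the rate $-\log(1-\epsilon)$ of the best collective measurement. The value $1/d$ is sharp: above it, no separable measurement attains this rate. A bounded number of rounds of adaptation attains it at no threshold. For mixed states in even dimension, we give the optimal single-copy rate in trace distance explicitly on an interval of thresholds. The method yields a single-letter formula for the optimal exponential moment of any convex loss function, valid for all types of tomography and on the boundary of the state space.
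\end{abstract}
\maketitle

\section{Introduction}

A tomographic experiment is usually run to support the claim that a prepared state lies within some distance $\epsilon$ of an estimate. A natural figure of merit is the probability that this claim is false. This \emph{error probability} decays exponentially in the number $N$ of trials, and its rate of decay determines how many trials are needed to reach high confidence.

Sugiyama, Turner and Murao \cite{STM} proposed this rate as a means of evaluating a \emph{tester}, the measurement applied in each trial. For a fixed tester and a full-rank state, they expressed the rate through the Fisher matrix in the limit of a vanishing threshold. They left open the optimal tester and the boundary of the state space. They also set aside adaptive experiments, in which the tester depends on earlier outcomes, and collective ones, in which all copies are measured jointly. The question behind their analysis is how small the error probability can be made, at a given threshold, by an apparatus that measures one copy at a time.

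For collective measurements much is known. Hayashi found the optimal rate for pure states \cite{Hayashi98}. Keyl computed the rate function of a covariant measurement for mixed states \cite{Keyl}, and its optimality among covariant protocols was proved recently \cite{GMPW}. For single-copy tomography, the results known to us are of two kinds. Results of Bahadur type give the leading term as $\epsilon\to0$ \cite{STM,Hayashi98,HM,Hayashi02}, and finite-sample bounds hold up to constant factors \cite{GKKT,CHLLS}. Exact answers exist for the discrimination of two states, where single-copy measurements match collective ones if the states are pure \cite{Acin}, but not in general \cite{Hayashi09}.

At a finite threshold the Fisher matrix no longer determines the rate. The usual recipe for adaptation also fails, because a preliminary estimate from $o(N)$ trials can be wrong with probability $e^{-o(N)}$, which is not negligible here. A similar difficulty occurs in classical fixed-budget identification, where the rate of a design tailored to the true parameter is in general unattainable \cite{Degenne}.

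In this paper we construct a feedback rule that controls the likelihood of every data record, however atypical, and we prove matching converses. For pure states the rule attains the collective rate exactly. When $d\ge16$, this is possible if and only if $\epsilon\le1/d$. For mixed states in even dimension, the rule attains the optimal rate of all separable measurements at every sufficiently small fixed threshold, and we compute this rate.

Section \ref{sec:tomo} defines the classes of experiments, and section \ref{sec:error} reviews error probabilities. Section \ref{sec:main} states and analyzes the results, with a one-qubit example. Section \ref{sec:disc} discusses their scope and what remains open, and section \ref{sec:sum} is a summary. The proofs are in the Appendix.

\section{Overview of adaptive quantum tomography}\label{sec:tomo}

Let $\mathcal H$ be a Hilbert space of finite dimension $d\ge2$. The unknown state $\rho$ belongs to a compact set $\Theta$ of density operators. We identify a unit vector $\psi$ with the state $\pr\psi$. A tester is a POVM $\bm\Pi=\{\Pi_x\}$ on $\mathcal H$ with finitely many nonzero effects. An experiment on $N$ copies produces a record $\bm x$, and a reconstruction scheme maps the record to an estimate $\rho^{\est}\in\Theta$. We consider four classes of experiments, each contained in the next.

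In a \emph{$k$-round} experiment, the trials are divided into $k$ rounds whose lengths are fixed in advance. The tester of each trial may depend on the outcomes of earlier rounds only. The repetition of one tester, as in \cite{STM}, is a one-round experiment.

In an \emph{adaptive} experiment, the tester $\bm\Pi^{(i)}$ of trial $i$ may depend on all of $x_1,\dots,x_{i-1}$. The record $\bm x=(x_1,\dots,x_N)$ has probability
\begin{equation}
P_\rho(\bm x)=\prod_{i=1}^N\Tr[\rho\,\Pi^{(i)}_{x_i}].
\end{equation}

A \emph{separable} experiment is a finite POVM on $\mathcal H^{\otimes N}$ whose effects are sums of products of positive operators. After refining its outcomes, we may assume that the effects are
\begin{equation}\label{eq:sep}
w_{\bm x}\,\pr{\chi_{\bm x,1}}\otimes\dots\otimes\pr{\chi_{\bm x,N}},
\end{equation}
with $w_{\bm x}>0$ and unit vectors $\chi_{\bm x,i}$. This class includes schemes that measure a copy weakly and return to it later.

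A \emph{collective} experiment is an arbitrary finite POVM on $\mathcal H^{\otimes N}$.

\section{Overview of error probability theory}\label{sec:error}

Let $\Delta$ be a continuous loss function on $\Theta\times\Theta$. We evaluate experiments by their worst case, which is the third of the criteria discussed in \cite{STM}. The optimal rate of a class of experiments is
\begin{equation}
R(\epsilon)=\varlimsup_{N\to\infty}-\frac1N\log\ \inf\ \sup_{\rho\in\Theta}P_\rho\bigl(\Delta(\rho^{\est},\rho)>\epsilon\bigr),
\end{equation}
where the infimum runs over the experiments in the class and all reconstruction schemes. The four classes give rates $R^{(k)}\le R^{\rm ad}\le R^{\rm sep}\le R^{\rm col}$. Every lower bound on a rate in this paper also holds for the limit inferior.

For pure states and the infidelity $\Delta(\phi,\psi)=1-|\ip\phi\psi|^2$, Hayashi \cite{Hayashi98} showed that
\begin{equation}\label{eq:col}
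R^{\rm col}(\epsilon)=-\log(1-\epsilon),\qquad 0<\epsilon<1 .
\end{equation}
We recall why. The average of $P_\psi(\bm x)$ over the states at infidelity $s$ from the estimate has the form $\sum_jc_js^j(1-s)^{N-j}$ with $c_j\ge0$. Under the uniform prior, the posterior density of $s$ is therefore $(1-s)^N$ times a nondecreasing function, so the error probability is at least $(1-\epsilon)^{N+1}$. A POVM on the symmetric subspace with effects proportional to $\pr\phi^{\otimes N}$ attains this up to a polynomial factor.

The quantity that replaces the Fisher matrix in our analysis is the Hellinger transform \cite{Torgersen}, which also governs classical hypothesis exclusion \cite{MNW}. A \emph{prior} is a Borel probability measure $\pi$ on $\Theta$. For an operator $E\ge0$, define
\begin{equation}\label{eq:GD}
G_\pi(E)=\exp\int\log\Tr[\rho E]\,d\pi(\rho),\qquad
D(\pi)=-\log\inf_{\bm\Pi}\sum_xG_\pi(\Pi_x),
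\end{equation}
and write $G_\pi(\chi)$ for $G_\pi(\pr\chi)$. Jensen's inequality gives $D(\pi)\in[0,\infty]$. For two equally weighted states, $e^{-D(\pi)}$ is their root fidelity \cite{FC}.

\section{Main result and analysis}\label{sec:main}

\subsection{Main theorems}

\begin{theorem}\label{th:pure}
Let $\Theta$ be the set of pure states, let $\Delta$ be the infidelity, and let $0<\epsilon<1$.
\begin{enumerate}
\item[(a)] If $\epsilon\le\min\{1/d,1/16\}$, then
\begin{equation}
R^{\rm ad}(\epsilon)=R^{\rm col}(\epsilon)=-\log(1-\epsilon).
\end{equation}
If $1/d<\epsilon\le1/16$, then $R^{\rm ad}(\epsilon)\ge R^{\rm col}(\epsilon)-e^{-1/(2\epsilon)}$.
\item[(b)] If $\epsilon>1/d$, then $R^{\rm sep}(\epsilon)<R^{\rm col}(\epsilon)$.
\item[(c)] For every $k$ and every $\epsilon$, $R^{(k)}(\epsilon)<R^{\rm col}(\epsilon)$.
\end{enumerate}
In particular, for $d\ge16$, adaptive experiments attain the collective rate if and only if $\epsilon\le1/d$.
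\end{theorem}

One sequence of experiments serves all thresholds in part (a). Only the reconstruction scheme depends on $\epsilon$.

For mixed states, let $Z$ be a random variable on $[-1,1]$ with density proportional to $(1-z^2)^{d/2-1}$, and define
\begin{equation}\label{eq:ell}
\ell(u)=-\E\log(1+uZ)=\sum_{j\ge1}\frac{u^{2j}}{2j}\,\frac{1\cdot3\cdots(2j-1)}{(d+1)(d+3)\cdots(d+2j-1)} .
\end{equation}

\begin{theorem}\label{th:mixed}
Let $d$ be even, let $\Theta$ be the set of all density operators, and let $\Delta(\rho',\rho)=\frac12\|\rho'-\rho\|_1$. There is $\epsilon_d>0$ such that
\begin{equation}
R^{\rm ad}(\epsilon)=R^{\rm sep}(\epsilon)=\ell(2\epsilon)\qquad\text{for all }0<\epsilon<\epsilon_d .
\end{equation}
For a qubit one can take $\epsilon_2=1/12$.
\end{theorem}

The proof consists of eight lemmas, which we outline here. Lemma \ref{l:feedback} is the feedback rule. The experimenter keeps weights $\pi$ on a finite set of candidate states and applies a tester that nearly attains $D(\pi)$. The weights are updated by the exponential weights method \cite{CBL}, as in Blackwell's approachability theory \cite{Blackwell}. Related uses of online learning to choose experiments appear in \cite{DKM,LG}. Lemma \ref{l:dual} uses the linearity of the Born rule to bound $D(\pi)$ below by a relative entropy, for a tester that we may choose with knowledge of an auxiliary state.

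Lemma \ref{l:tester} supplies this tester for pure states, and Lemma \ref{l:cap} supplies the reconstruction scheme. Together they give Theorem \ref{th:pure}(a). Lemma \ref{l:converse} is a lower bound on the error probability of separable experiments. With the priors of Lemma \ref{l:sweep}, it gives parts (b) and (c). Lemmas \ref{l:mixedtester} and \ref{l:mixedprior} supply the tester and the priors for Theorem \ref{th:mixed}.

\subsection{Meaning of the threshold $1/d$}

The likelihood of a rank-one effect $w\pr\chi$ vanishes on the states orthogonal to $\chi$. The nearest such state to a reference state $\omega$ has infidelity $|\ip\chi\omega|^2$. Every rank-one tester satisfies $\sum_xw_x=d$ and $\sum_xw_x|\ip{\chi_x}\omega|^2=1$. Hence all of its zeros can be kept out of the open ball of infidelity $\epsilon$ around $\omega$ precisely when $\epsilon\le1/d$.

When the ball contains no zeros, the log-likelihood of an outcome is $\log|\ip\omega\psi|^2$ plus a function that is harmonic on the ball in the affine chart at $\omega$. The first term is what the optimal collective measurement produces per copy. In rare records the harmonic terms can accumulate and distort the likelihood, and the feedback prevents this. When $\epsilon>1/d$, every tester has a refinement with a zero in the ball, and Lemma \ref{l:sweep} turns this into a strict loss of rate.

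\subsection{Relation to risk functions}

For pure states, collective measurements have an advantage in mean infidelity at finite $N$ \cite{MP}. It disappears at leading order, where a single fixed tester already attains the optimum $(d-1)/N$ \cite{Hayashi98}; see also \cite{GM}. The leading term of the risk function therefore does not distinguish the four classes of section \ref{sec:tomo}. The error probability does. By Theorem \ref{th:pure}, it separates bounded from unbounded adaptivity at small thresholds, and separable from collective experiments at thresholds above $1/d$.

\subsection{Example}

For one qubit, $Z$ is uniform on $[-1,1]$. With $u=2\epsilon<1/6$, Theorem \ref{th:mixed} gives
\begin{equation}\label{eq:qubit}
R^{\rm ad}(\epsilon)=1-\frac{(1+u)\log(1+u)-(1-u)\log(1-u)}{2u}=\frac{u^2}6+\frac{u^4}{20}+\cdots .
\end{equation}
Consider the six-state tester, which measures a uniformly random Pauli operator. The calculation in \cite{STM} gives the worst-case leading term $u^2/6$, so this tester is optimal as $\epsilon\to0$.

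Now take the two Bloch vectors $\pm u'(1,1,1)/\sqrt3$ with $u'>u$. No estimate is within trace distance $\epsilon$ of both. Their outcome distributions have Chernoff information $-\frac12\log(1-u'^2/3)$. Letting $u'\downarrow u$, the rate of the six-state tester is at most
\begin{equation}
-\frac12\log\Bigl(1-\frac{u^2}3\Bigr)=\frac{u^2}6+\frac{u^4}{36}+\cdots
\end{equation}
under any reconstruction scheme. This is strictly smaller than Eq.~(\ref{eq:qubit}).

\subsection{Extension to more general estimation problems}

The feedback rule needs no symmetry. Let $\mathcal T$ be any nonempty set of available testers, and let $D_{\mathcal T}$ be defined by Eq.~(\ref{eq:GD}) with the infimum restricted to $\mathcal T$.

\begin{theorem}\label{th:general}
Let $\mathcal A$ be a compact convex subset of a Euclidean space. Let $c:\mathcal A\times\Theta\to\mathbf R$ be continuous, and convex in its first argument. Then
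\begin{equation}\label{eq:general}
\lim_{N\to\infty}\frac1N\log\ \inf\ \sup_{\rho\in\Theta}\E_\rho\bigl[e^{Nc(\gamma^{\est},\rho)}\bigr]
=\sup_\pi\Bigl[\min_{\gamma\in\mathcal A}\int c(\gamma,\rho)\,d\pi(\rho)-D_{\mathcal T}(\pi)\Bigr],
\end{equation}
where the infimum runs over adaptive experiments with testers in $\mathcal T$ and estimates $\gamma^{\est}\in\mathcal A$.
\end{theorem}

The left side is nonpositive exactly when some sequence of estimates satisfies
\[
P_\rho(\gamma^{\est}\in B)\le\exp\Bigl[-N\inf_{\gamma\in B}c(\gamma,\rho)+o(N)\Bigr]
\]
uniformly in $\rho$ and $B\subseteq\mathcal A$. One direction is Markov's inequality, and the other follows by dividing the range of $c$ into short intervals. Theorem \ref{th:general} thus decides, from single-copy quantities, which continuous convex rate functions can be guaranteed adaptively.

The proof uses only that outcome probabilities have the form $\Tr[\rho\Pi_x]$ with $\Pi_x\ge0$. Taking $\rho$ to be a normalized Choi operator, the theorem therefore covers process, POVM and instrument tomography with classical feedback between trials.

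\section{Discussion}\label{sec:disc}

\subsection{Effect of the boundary}

No regularity of the model is assumed. In Theorem \ref{th:pure} every true state lies on the boundary of the state space, and in Theorem \ref{th:mixed} the worst case includes states of all ranks. The boundary enters through one condition in Lemma \ref{l:dual}: the tester chosen for an auxiliary state must act within the support of that state.

\subsection{Relation to collective measurements}

For mixed states in trace distance, collective measurements attain a rate of at least $\epsilon^2$ \cite{HHJWY}, whereas $\ell(2\epsilon)=2\epsilon^2/(d+1)+O(\epsilon^4)$. The equality in Theorem \ref{th:pure}(a) therefore does not extend to mixed states. For pure states the gap above $1/d$ is positive but can be very small. At $\epsilon=0.01$ it is at most $e^{-50}$ in every dimension.

\subsection{Open problems}

For $d<16$, Theorem \ref{th:pure} does not decide the window $1/16<\epsilon\le1/d$. We have not determined the exact pure-state rate for $\epsilon>1/d$, nor the mixed-state rate for odd $d$ or large thresholds. Our results concern rates only. The $o(N)$ terms come from a compactness argument, and the feedback rule optimizes over general POVMs against a fine net of states. An efficient rule with explicit finite-$N$ guarantees would be of practical interest.

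\section{Summary}\label{sec:sum}

We determined optimal error probability rates of single-copy tomography at finite thresholds. For pure states, classical feedback fully replaces collective measurement when the infidelity threshold is at most $\min\{1/d,1/16\}$. It cannot do so above $1/d$, or with a bounded number of rounds. For mixed states in even dimension and small trace-distance thresholds, the optimal rate is $\ell(2\epsilon)$. Both results come from one feedback rule, which is optimal for the exponential moment of every convex loss function.

\appendix*
\section{Proof of main theorems}

\subsection{Eight lemmas}

First, we construct the feedback rule.

\begin{lemma}\label{l:feedback}
Let $\mathcal A$ be a compact metric space and let $c:\mathcal A\times\Theta\to\mathbf R$ be continuous. Suppose that
\begin{equation}\label{eq:cond}
D_{\mathcal T}(\pi)\ge\min_{\gamma\in\mathcal A}\int c(\gamma,\rho)\,d\pi(\rho)\quad\text{for every prior }\pi .
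\end{equation}
Then there are adaptive experiments with testers in $\mathcal T$, probability distributions $Q_N$ on their records, and labels $\gamma_i\in\mathcal A$ depending on $x_1,\dots,x_{i-1}$, such that
\begin{equation}\label{eq:path}
P_\rho(\bm x)\le Q_N(\bm x)\exp\Bigl[o(N)-\sum_{i=1}^Nc(\gamma_i,\rho)\Bigr]
\end{equation}
for all $\rho\in\Theta$ and all $\bm x$. The term $o(N)$ depends on neither.
\end{lemma}

{\bf Proof:} Fix $\delta>0$. For $\eta>0$, define $G^\eta_\pi$ like $G_\pi$, with $\rho+\eta I$ in place of $\rho$. Let $U_\eta$ be the set of priors for which some $\bm\Pi\in\mathcal T$ and $\gamma\in\mathcal A$ satisfy
\begin{equation}\label{eq:step}
\log\sum_xG^\eta_\pi(\Pi_x)+\int c(\gamma,\rho)\,d\pi(\rho)<\delta .
\end{equation}
The left side is weakly continuous in $\pi$, so $U_\eta$ is open. These sets grow as $\eta\downarrow0$. By Eq.~(\ref{eq:cond}) and monotone convergence, they cover the weakly compact set of all priors. We may therefore fix $\eta$ such that $U_\eta$ contains every prior.

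Choose a finite set $\Theta_0\subseteq\Theta$ such that each $\rho\in\Theta$ has a $\rho'\in\Theta_0$ with $\rho\le\rho'+\eta I$ and $\sup_\gamma|c(\gamma,\rho)-c(\gamma,\rho')|\le\delta$. We define scores $S_i$ on $\Theta_0$, starting from $S_0=0$.

Before trial $i$, put $\pi_i(\rho')\propto\exp[S_{i-1}(\rho')/\sqrt N]$, and choose $\bm\Pi$ and $\gamma_i$ satisfying Eq.~(\ref{eq:step}) for $\pi_i$. Let $q_i(x)=G^\eta_{\pi_i}(\Pi_x)/\sum_yG^\eta_{\pi_i}(\Pi_y)$. Apply $\bm\Pi$, observe $x_i$, and set
\[
S_i(\rho')-S_{i-1}(\rho')=\log\frac{\Tr[(\rho'+\eta I)\Pi_{x_i}]}{q_i(x_i)}+c(\gamma_i,\rho').
\]
Whatever the outcome, the mean of this increment under $\pi_i$ equals the left side of Eq.~(\ref{eq:step}). As $\rho'$ varies, the increment stays in an interval of length $C=\log(1+1/\eta)+2\max|c|$. By Hoeffding's lemma, $\sum_{\rho'}\exp[S_i(\rho')/\sqrt N]$ grows in each trial by a factor of at most $\exp[\delta/\sqrt N+C^2/(8N)]$. Hence, for every record and every $\rho'\in\Theta_0$,
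\[
S_N(\rho')\le\delta N+\sqrt N\bigl(\log|\Theta_0|+C^2/8\bigr).
\]

Put $Q_N(\bm x)=\prod_iq_i(x_i)$. Comparing $\rho$ with its $\rho'$ gives Eq.~(\ref{eq:path}) with $3\delta N$ in place of $o(N)$, for all large $N$. Finally, let $\delta$ tend to zero sufficiently slowly with $N$. $\square$

\medskip
Second, we give a way to verify Eq.~(\ref{eq:cond}) when all testers are available. Let $\sigma$ be a density operator with support projection $P$. A \emph{tester on the support of $\sigma$} is a bounded random operator $E\ge0$ with $\E[E]=P$. Its effects lie within that support almost surely. It may have a continuum of outcomes, since it is used only in the analysis. We put
\[
K(\sigma\|\rho)=\E[f\log(f/p)],\qquad f=\Tr[\sigma E],\quad p=\Tr[\rho E].
\]
For any $f,p\ge0$ with $\E f=1$, and any $\xi$ with $f\xi$ integrable, Jensen's inequality gives
\begin{equation}\label{eq:DV}
\E[f\log(f/p)]\ge\E[f\xi]-\log\E[pe^\xi]\ge\E[f\xi]+1-\E[pe^\xi].
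\end{equation}

\begin{lemma}\label{l:dual}
For every prior $\pi$ there is a density operator $\sigma$, not necessarily in $\Theta$, such that $D(\pi)\ge\int K(\sigma\|\rho)\,d\pi(\rho)$ for every tester on the support of $\sigma$.
\end{lemma}

{\bf Proof:} We may assume $D(\pi)<\infty$. For $E\ge0$, let $h(E)$ be the infimum of $\sum_xG_\pi(E_x)$ over finite decompositions $E=\sum_xE_x$ with $E_x\ge0$. The function $h$ is finite, positively homogeneous and subadditive, and $h(I)=e^{-D(\pi)}$. A subgradient of $h$ at the interior point $I$ is a Hermitian operator $Y$ with
\[
\Tr Y=e^{-D(\pi)},\qquad\Tr[YE]\le h(E)\le G_\pi(E)\quad(E\ge0).
\]
Write the positive part of $Y$ as $y\sigma$, where $\sigma$ is a density operator and $y\ge e^{-D(\pi)}$. If $E$ lies within the support of $\sigma$, then $yf=\Tr[YE]\le G_\pi(E)$. Thus $\int\log(f/p)\,d\pi\le-\log y\le D(\pi)$ whenever $f>0$. Multiply by $f$ and take the expectation. The integrals may be exchanged because $f\log(f/p)\ge f-p$. $\square$

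\medskip
Third, we choose the tester for pure states. For $0<\epsilon\le1/16$, define
\[
g_\epsilon(s)=-\log(1-\epsilon)+\frac{\min\{s,2\epsilon\}-\epsilon}{1-\epsilon}.
\]
This is the tangent to $-\log(1-s)$ at $s=\epsilon$, cut off at $2\epsilon$. Its maximum satisfies
\begin{equation}\label{eq:kappa}
g_\epsilon(2\epsilon)\le\log\tfrac{16}{15}+\tfrac1{15}<0.132 .
\end{equation}
Put $\delta_\epsilon=0$ if $\epsilon\le1/d$, and $\delta_\epsilon=e^{-1/(2\epsilon)}$ otherwise.

\begin{lemma}\label{l:tester}
Let $\omega$ be a unit eigenvector for the largest eigenvalue of $\sigma$. There is a tester on the support of $\sigma$ such that $K(\sigma\|\psi)\ge g_\epsilon(\Delta(\omega,\psi))-\delta_\epsilon$ for all pure $\psi$ and all $\epsilon\le1/16$.
\end{lemma}

{\bf Proof:} Let $n=\max\{d,16\}$ and $L=n-1$. Regard $W=\operatorname{supp}\sigma\cap\omega^\perp$ as a subspace of $\mathbf C^L$. Let $z$ be uniform on the sphere of radius $\sqrt L$ in $\mathbf C^L$, and let $w$ be its projection onto $W$. Then $E=\pr{\omega+w}$ is a tester on the support of $\sigma$. The density $f=\langle\omega|\sigma|\omega\rangle+\langle w|\sigma|w\rangle$ does not depend on the phase of $z$.

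Put $s=\Delta(\omega,\psi)$. The projection of $\psi$ onto $W$ is $av$ for a unit vector $v\in\mathbf C^L$ and some $0\le a\le\sqrt s$. The variable $T=|\ip zv|^2$ satisfies $\Pr(T>t)=(1-t/L)^{L-1}$ on $[0,L]$. By Jensen's formula, the average of $\log|\ip{\omega+w}\psi|^2$ over the phase of $z$ is $\log\max\{1-s,a^2T\}$. Therefore
\begin{equation}\label{eq:fm}
K(\sigma\|\psi)\ge\E[f\log(f/m)],\qquad m=\max\{1-s,sT\}.
\end{equation}
Equation (\ref{eq:DV}) with $\xi=0$ gives $K(\sigma\|\psi)\ge-\log\bar m(s)$, where
\[
\bar m(s)=\E m=1-s+s\Bigl(1-\frac{1-s}{Ls}\Bigr)_+^L\le1-s+se^{1-1/s}.
\]
We treat three ranges of $s$.

\emph{The range $s\le2\epsilon$.} With $y=(s-\epsilon)/(1-\epsilon)$, we have
\begin{equation}\label{eq:slack}
e^{-g_\epsilon(s)}-(1-s)=(1-\epsilon)(e^{-y}-1+y)\ge0 .
\end{equation}
If $\epsilon>1/d$, then $s\le1/8$ gives $\bar m(s)\le(1-s)(1+\delta_\epsilon)$, which suffices. If $\epsilon\le1/d$, then $\epsilon\le1/n$. For $s\le1/n$ we have $\bar m(s)=1-s$, which again suffices. Otherwise $s=(1+t)/n$ with $0<t\le1$, and
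\[
\bar m(s)-(1-s)=\frac{1+t}n\Bigl(\frac nL\Bigr)^L\Bigl(\frac t{1+t}\Bigr)^L\le\frac{e\,2^{3-n}t^2}n\le\frac{t^2}{3n^2}.
\]
Here $0<y\le1$, so $e^{-y}-1+y\ge y^2/3$. Since $s-\epsilon\ge t/n$, the quantity in Eq.~(\ref{eq:slack}) is at least $t^2/(3n^2)$. In all cases $\bar m(s)\le e^{-g_\epsilon(s)+\delta_\epsilon}$.

\emph{The range $2\epsilon\le s\le4/5$.} Here $g_\epsilon$ is constant and $\bar m$ is convex, so it suffices to check the endpoints. The left one has been treated. At the right one, $\bar m(4/5)\le\frac15+\frac45e^{-1/4}<0.83<e^{-0.132}$.

\emph{The range $s\ge4/5$.} We apply Eq.~(\ref{eq:DV}) to Eq.~(\ref{eq:fm}) with $\xi=-\frac12\log T$. Log-convexity of the gamma function gives
\[
\E\sqrt T=\frac{\sqrt{\pi L}\;\Gamma(L)}{2\,\Gamma(L+\frac12)}\le\frac{\sqrt\pi}2\sqrt{1+\frac1{2L}}<0.901 .
\]
The density of $T$ is at most $1$, and $(1-s)/s\le1/4$. Hence
\[
\E[me^\xi]=s\,\E\sqrt T+\E\bigl[(1-s-sT)_+T^{-1/2}\bigr]\le s\,\E\sqrt T+\tfrac43(1-s)\sqrt{(1-s)/s}<0.901 .
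\]
Given $T$, the mean of $\pr z$ is $T\pr v+\frac{L-T}{L-1}(I-\pr v)$. Thus $\E[f|T]=1+\beta(T-1)$, where $\beta$ is at most the second largest eigenvalue of $\sigma$, so $\beta\le1/2$. With $h_L=\sum_{j\le L}1/j$, we have
\[
\E\log T=\log L-h_{L-1}\le0\le\E[T\log T]=\log L+1-h_L .
\]
It follows that $\E[f\xi]\ge\frac14(h_{L-1}+h_L-2\log L-1)$. This expression increases with $L$ and exceeds $0.038$ at $L=15$. We obtain $K(\sigma\|\psi)>0.038-\log0.901>0.14$, and Eq.~(\ref{eq:kappa}) completes the proof. $\square$

\medskip
Fourth, we construct the estimate.

\begin{lemma}\label{l:cap}
Let $\epsilon\le1/4$. For any pure states $\phi_1,\dots,\phi_N$ there is a pure state $\phi^{\est}$ such that $\Delta(\phi^{\est},\psi)>\epsilon$ implies
\[
J(\psi):=\frac1N\sum_i\min\{\Delta(\phi_i,\psi),2\epsilon\}\ge\epsilon .
\]
\end{lemma}

{\bf Proof:} Write $\tilde\Delta=\min\{\Delta,2\epsilon\}$. The largest eigenvalue of $\pr\psi+\pr{\psi'}$ is $1+|\ip\psi{\psi'}|$. Consequently,
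\begin{equation}\label{eq:pair}
|\ip\psi{\psi'}|\le1-2\epsilon\quad\Longrightarrow\quad\tilde\Delta(\phi,\psi)+\tilde\Delta(\phi,\psi')\ge2\epsilon\ \text{ for all }\phi .
\end{equation}
We need a state within infidelity $\epsilon$ of every point of $\{J<\epsilon\}$. By compactness, it suffices to find one for each nonempty finite subset $F$.

Let $\omega$ maximize $\min_{\psi\in F}|\ip\omega\psi|$, and call the maximum $a$. By Eq.~(\ref{eq:pair}), any two points of $F$ have overlap greater than $1-2\epsilon$, so $a^2>(1-2\epsilon)^2\ge\epsilon$. Suppose that $a^2<1-\epsilon$, and put $b=\sqrt{1-a^2}$. Then $|a^2-b^2|\le1-2\epsilon$.

Up to phases, the points of $F$ with overlap exactly $a$ are $\psi_j=a\omega+bv_j$, with unit vectors $v_j\perp\omega$. Some convex combination $\sum_jp_jv_j$ vanishes. Otherwise there would be $v\perp\omega$ with $\operatorname{Re}\ip v{v_j}>0$ for all $j$, and moving $\omega$ towards $v$ would increase the minimum.

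Take any $\phi=\alpha\omega+\beta v$, with $\alpha,\beta\ge0$ and a unit vector $v\perp\omega$. Put $\psi_\pm=a\omega\pm bv$ and $t_j=\operatorname{Re}\ip v{v_j}\in[-1,1]$. Then
\[
|\ip\phi{\psi_j}|^2\le\alpha^2a^2+\beta^2b^2+2\alpha\beta ab\,t_j=\tfrac{1+t_j}2|\ip\phi{\psi_+}|^2+\tfrac{1-t_j}2|\ip\phi{\psi_-}|^2 .
\]
The function $\min\{\cdot,2\epsilon\}$ is nondecreasing and concave, and $\sum_jp_jt_j=0$. Applying Eq.~(\ref{eq:pair}) to $\psi_\pm$, we get
\[
\sum_jp_j\tilde\Delta(\phi,\psi_j)\ge\tfrac12\bigl[\tilde\Delta(\phi,\psi_+)+\tilde\Delta(\phi,\psi_-)\bigr]\ge\epsilon .
\]
Averaging over $\phi=\phi_i$ gives $\sum_jp_jJ(\psi_j)\ge\epsilon$, a contradiction. $\square$

\medskip
{\bf Proof of Theorem \ref{th:pure}(a):} Let $\mathcal A=\Theta$ and $c(\phi,\psi)=\sup_{\epsilon\le1/16}[g_\epsilon(\Delta(\phi,\psi))-\delta_\epsilon]$. This is continuous, because the functions $g_\epsilon$ are uniformly Lipschitz. Lemmas \ref{l:dual} and \ref{l:tester} give Eq.~(\ref{eq:cond}).

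Run the experiment of Lemma \ref{l:feedback}, and apply Lemma \ref{l:cap} to its labels. On every record for which $\Delta(\phi^{\est},\psi)>\epsilon$, we have $\sum_ic(\gamma_i,\psi)\ge N[-\log(1-\epsilon)-\delta_\epsilon]$. Summing Eq.~(\ref{eq:path}) over these records bounds the error probability by $(1-\epsilon)^Ne^{N\delta_\epsilon+o(N)}$, uniformly in $\psi$. Equation (\ref{eq:col}) gives the converse. $\square$

\medskip
Fifth, we bound the error probability of separable experiments from below. This lemma holds for any compact $\Theta$ and continuous $\Delta$.

\begin{lemma}\label{l:converse}
Let $a>\epsilon$, and let $\Lambda$ be a nonnegative function of unit vectors. Suppose that for each $\gamma\in\Theta$ there is a prior on $\{\rho:\Delta(\gamma,\rho)\ge a\}$ with $G_\pi\ge\Lambda$. Then every experiment of the form (\ref{eq:sep}) satisfies
\begin{equation}\label{eq:conv}
\sup_\rho P_\rho\bigl(\Delta(\rho^{\est},\rho)>\epsilon\bigr)\ge\frac1M\sum_{\bm x}w_{\bm x}\prod_{i=1}^N\Lambda(\chi_{\bm x,i}),
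\end{equation}
where $M$ depends only on $\Theta$, $\Delta$ and $a-\epsilon$.
\end{lemma}

{\bf Proof:} Choose $\gamma_1,\dots,\gamma_M$ such that every $\gamma$ has $\sup_\rho|\Delta(\gamma,\rho)-\Delta(\gamma_j,\rho)|<a-\epsilon$ for some $j$. Let $j(\bm x)$ be such an index for $\rho^{\est}(\bm x)$, and let $\pi_j$ be the prior for $\gamma_j$. A record with $j(\bm x)=j$ is an error for every state in the support of $\pi_j$. Hence $M$ times the left side of Eq.~(\ref{eq:conv}) is at least $\sum_{\bm x}\int P_\rho(\bm x)\,d\pi_{j(\bm x)}$. By Jensen's inequality, each term is at least $w_{\bm x}\prod_iG_{\pi_{j(\bm x)}}(\chi_{\bm x,i})$. $\square$

\medskip
Sixth, we construct the priors for pure states by the sweeping method of potential theory.

\begin{lemma}\label{l:sweep}
Let $0<b<\epsilon<1$. There is a continuous function $\Phi:[0,1]\to(0,\infty)$, with $\Phi(t)\ge t$ for all $t$ and $\Phi(t)>t$ for $t<b$, that has the following property. For all pure $\omega,\phi$ and all $a\in(\epsilon,1)$, some prior on $\{\psi:\Delta(\phi,\psi)\ge a\}$ satisfies
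\[
G_\pi(\chi)\ge(1-a)\,\Phi(|\ip\chi\omega|^2)\quad\text{for all unit vectors }\chi .
\]
\end{lemma}

{\bf Proof:} Start from any prior $\pi_0$. A state with $\Delta(\phi,\psi)<a$ can be written as $\psi=\ip\phi\psi(\phi+z_0v)$, with a unit vector $v\perp\phi$ and $|z_0|^2<a/(1-a)$. Replace it by $\sqrt{1-a}\,(\phi+zv)$, where $z$ follows the harmonic measure of $z_0$ on the circle $|z|^2=a/(1-a)$. Leave the other states in place. The resulting prior $\pi$ has the required support. Since $\log|\ip\chi{\phi+zv}|^2$ is subharmonic in $z$,
\begin{equation}\label{eq:sweep}
G_\pi(\chi)\ge\frac{1-a}C\,G_{\pi_0}(\chi),\qquad C=\exp\int\log\max\{|\ip\phi\psi|^2,1-a\}\,d\pi_0(\psi).
\end{equation}

Let $\pi_0$ be uniform on the sphere $\Delta(\omega,\psi)=s$, with $0<s<1$. By Jensen's formula, $G_{\pi_0}(\chi)=\Phi_s(|\ip\chi\omega|^2)$, where
\[
\Phi_s(t)=\exp\E\log\max\{(1-s)t,\ s(1-t)B\}
\]
and $B$ is the squared modulus of one coordinate of a uniform unit vector in $\mathbf C^{d-1}$. The function $\Phi_s$ is continuous and positive, because $\log B$ is integrable. It equals $(1-s)t$ for $t\ge s$. It exceeds $(1-s)t$ for $t<s$, because the essential supremum of $B$ is $1$.

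We use the metric $\arccos|\ip\phi\psi|$ and put $r=\arcsin\sqrt\epsilon-\arcsin\sqrt b$. If $\phi$ is within distance $r$ of $\omega$, take $s=b$. The whole sphere then satisfies $\Delta(\phi,\psi)\le\epsilon$, and $|\ip\phi\omega|^2\ge\cos^2r\ge b$. Thus $C=\Phi_b(|\ip\phi\omega|^2)\le1-b$.

Otherwise, take $s=b':=\sin^2(r/4)$. The sphere is then at distance at least $3r/4$ from $\phi$. Since also $1-a<\cos^2(3r/4)$, we have $C\le\cos^2(3r/4)<1-b'$. The function $\Phi=\min\{\Phi_b/(1-b),\ \Phi_{b'}/\cos^2(3r/4)\}$ covers both cases. $\square$

\medskip
{\bf Proof of Theorem \ref{th:pure}(b):} Choose $1/d<t_1<b<\epsilon$. By the properties of $\Phi$, there is $\eta\in(0,1]$ with $\Phi(t)\ge t+\eta(t_1-t)$ on $[0,1]$. Lemma \ref{l:converse} therefore applies with
\[
\Lambda(\chi)=(1-a)\langle\chi|Y|\chi\rangle,\qquad Y=(1-\eta)\pr\omega+\eta t_1I .
\]
The effects sum to the identity, so the right side of Eq.~(\ref{eq:conv}) is $M^{-1}[(1-a)\Tr Y]^N$. Here $\Tr Y=1+\eta(dt_1-1)>1$ does not depend on $a$. Letting $a\downarrow\epsilon$ gives $R^{\rm sep}(\epsilon)\le-\log(1-\epsilon)-\log\Tr Y$. $\square$

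\medskip
{\bf Proof of Theorem \ref{th:pure}(c):} Take $b=\epsilon/2$, and refine all testers to rank one. For a tester $\{w_x\pr{\chi_x}\}$, put $S(\omega)=\sum_xw_x\Phi(|\ip{\chi_x}\omega|^2)$. Then $1\le S(\omega)\le d\max\Phi$. The mean of $S$ over a uniform $\omega$ exceeds $1$ and is the same for all testers. Since $\log S\ge(S-1)/S$, the mean of $\log S$ is at least a constant $c_1>0$ that does not depend on the tester.

Apply Lemma \ref{l:converse} with $\Lambda(\chi)=(1-a)\Phi(|\ip\chi\omega|^2)$, and average Eq.~(\ref{eq:conv}) over $\omega$. Let the rounds have lengths $N_1,\dots,N_k$, and fix a round $j$. Sum out the later rounds using $S\ge1$. In the earlier rounds, replace $\Phi$ by its minimum, which removes their dependence on $\omega$. Given the earlier outcomes, the sum over round $j$ is a product of $N_j$ functions $S(\omega)$, and its mean is at least $e^{c_1N_j}$ by Jensen's inequality.

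With $c_2=|\log(d\min\Phi)|$, the worst-case error probability is thus at least
\[
M^{-1}(1-a)^N\exp\max_j\Bigl[c_1N_j-c_2\sum_{i<j}N_i\Bigr].
\]
The maximum is positive, as the first nonempty round shows, and it is continuous and homogeneous in the lengths. By compactness of the simplex it is at least $c_3N$, where $c_3>0$ depends only on $c_1$, $c_2$ and $k$. Letting $a\downarrow\epsilon$ gives $R^{(k)}(\epsilon)\le-\log(1-\epsilon)-c_3$. $\square$

\medskip
Seventh, we turn to mixed states in even dimension. A \emph{reflection} is a Hermitian unitary $A$, and it is \emph{balanced} if $\Tr A=0$. For balanced $A$, the variable $\langle\chi|A|\chi\rangle$ has the law of $Z$ when either $\chi$ or $A$ is uniformly random. Define
\[
\lambda=\ell'(u)=\E\frac{uZ^2}{1-u^2Z^2},\qquad\theta=\frac1\lambda\,\E[Z\artanh(uZ)].
\]
The power series in $u$ show that $0<\theta\le1$ and
\begin{equation}\label{eq:series}
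\lambda=\frac u{d+1}+O(u^3),\qquad1-\theta=O(u^2),\qquad\lambda u-\ell(u)=\frac{d+1}2\lambda^2+O(u^4).
\end{equation}
All implied constants below depend only on $d$.

\begin{lemma}\label{l:mixedtester}
Let $u>0$ be sufficiently small, depending only on $d$. For every $\sigma$ there is a tester on its support such that, with $\tilde\sigma=\theta\sigma+(1-\theta)I/d$,
\[
K(\sigma\|\rho)\ge\ell(u)+\lambda\bigl(\|\rho-\tilde\sigma\|_1-u\bigr)\quad\text{for all }\rho .
\]
\end{lemma}

{\bf Proof:} Let $\sigma$ have rank $n$ and support projection $P$. Take $E=n\pr\chi$, with $\chi$ a uniform unit vector in the support. It suffices to prove, for every reflection $A$, that
\begin{equation}\label{eq:target}
K(\sigma\|\rho)\ge\ell(u)-\lambda u+\lambda\Tr[A(\rho-\tilde\sigma)].
\end{equation}

Suppose first that $n=d$ and $A$ is balanced, and put $Z=\langle\chi|A|\chi\rangle$. Invariance under the unitaries commuting with $A$ gives $\E[h(Z)E]=\E[h(Z)]\,I+\E[Zh(Z)]\,A$ for bounded $h$. For $\xi=-\log(1+uZ)$, this yields
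\[
\E[f\xi]=\ell(u)-\lambda\theta\Tr[\sigma A],\qquad\E[pe^\xi]=1+\lambda u-\lambda\Tr[\rho A].
\]
Equation (\ref{eq:DV}) now gives Eq.~(\ref{eq:target}).

In all other cases a second-order estimate suffices. Put $B=PAP$ and $A'=A-\Tr[\sigma A]\,I$. Let $X$ be the Schur complement of the positive operator $I-\lambda A'$ onto the support of $\sigma$, extended by zero. Then $X\le I-\lambda A'$, and $A^2=I$ gives
\[
X=P-\lambda PA'P-\lambda^2(P-B^2)+O(\lambda^3).
\]
For an operator $O$ on the support, let $\hat O=(n+1)\langle\chi|O|\chi\rangle-\Tr O$. Then $\E[\hat OE]=O$ and $\hat P=1$. We take $\xi=\log\hat X$, which is defined for small $u$. Since $1-\Tr[\rho X]\ge\lambda\Tr[A(\rho-\sigma)]$, expanding the logarithm in Eq.~(\ref{eq:DV}) gives
\begin{equation}\label{eq:second}
K(\sigma\|\rho)\ge\lambda\Tr[A(\rho-\sigma)]-\tfrac12\lambda^2V-O(\lambda^3).
\end{equation}
Here $V=\operatorname{Var}_\sigma\hat B+2\zeta$ and $\zeta=\Tr[\sigma(P-B^2)]\ge0$.

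Put $\tau=\Tr B/n$, $B_0=B-\tau P$ and $y=\Tr[\sigma B_0]$. The third moments of a uniform unit vector, together with $\Tr B^2\le n-\zeta$, give
\[
\operatorname{Var}_\sigma\hat B=\frac{n+1}{n+2}\bigl(\Tr B_0^2+2\Tr[\sigma B_0^2]\bigr)-y^2\le(n+1)(1-\tau^2)-\frac{n+1}{n+2}(3\zeta+4\tau y)-y^2 .
\]
Using $3(n+1)\ge2(n+2)$ and maximizing over $y$, we obtain
\[
V\le(n+1)\Bigl[1-\frac{(\Tr B)^2}{(n+2)^2}\Bigr].
\]
If $n<d$, then $V\le d$. If $n=d$ and $A$ is not balanced, then $|\Tr B|\ge2$. In both cases $d+1-V$ is bounded below by a positive constant depending only on $d$. Replacing $\sigma$ by $\tilde\sigma$ in the linear term of Eq.~(\ref{eq:second}) costs $O(\lambda^3)$. By Eq.~(\ref{eq:series}), Eq.~(\ref{eq:target}) follows for small $u$. $\square$

\medskip
The last lemma gives the matching priors.

\begin{lemma}\label{l:mixedprior}
Suppose that $0<u\le1/6$ and $u(1-\theta)\le1-e^{-\ell(u)}$. For every state $\gamma$ there is a prior on $\{\rho:\|\rho-\gamma\|_1\ge u\}$ with $G_\pi(\chi)\ge e^{-\ell(u)}/d$ for all unit vectors $\chi$.
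\end{lemma}

{\bf Proof:} For a balanced reflection $A$, put $m=\Tr[\gamma A]$ and $\rho_\pm=(I+(m\pm u)A)/d$. Since $\Tr[A(\rho_\pm-\gamma)]=\pm u$, we have $\|\rho_\pm-\gamma\|_1\ge u$. If some $A$ has $m\ge u$, use the point mass at $I/d$. If some $A$ has $\theta u\le m<u$, use the point mass at $\rho_-$, which satisfies $\rho_-\ge e^{-\ell(u)}I/d$ by hypothesis.

Otherwise $|m|<\theta u$ for all $A$, because $-A$ is also balanced. Let $\beta=1/(\theta u)$. Draw $A$ uniformly, and then draw $\rho_\pm$ with probability $(1\mp\beta m)/2$. Fix $\chi$, and put $Z=\langle\chi|A|\chi\rangle$ and $p_\pm=Z/(1\pm uZ)$. Then
\[
d\,\langle\chi|\rho_\pm|\chi\rangle=(1\pm uZ)(1+mp_\pm).
\]
We have $|mp_\pm|\le1/5$, and $\log(1+y)\ge y-\frac58y^2$ for $|y|\le1/5$. Moreover, $p_--p_+=2up_+p_-$ and $p_\pm^2\le\frac75p_+p_-$. Hence
\[
\sum_\pm\frac{1\mp\beta m}2\log(1+mp_\pm)\ge m\,\frac{p_++p_-}2+m^2p_+p_-\Bigl(\frac1\theta-\frac78\Bigr)\ge\frac{mZ}{1-u^2Z^2}.
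\]
Averaging over $A$, we find
\[
\log[d\,G_\pi(\chi)]\ge-\ell(u)+\E[m\,h(Z)],\qquad h(Z)=\frac Z{1-u^2Z^2}-\beta\artanh(uZ).
\]
The operator $\E[h(Z)A]$ commutes with every unitary fixing $\chi$, so it is a linear combination of $\pr\chi$ and $I$. Its trace is zero. Its expectation in $\chi$ is $\E[Zh(Z)]=\lambda/u-\beta\theta\lambda=0$. The operator therefore vanishes, and so does $\E[m\,h(Z)]$. $\square$

\medskip
{\bf Proof of Theorem \ref{th:mixed}:} Put $u=2\epsilon$, $\mathcal A=\Theta$ and $c(\gamma,\rho)=\ell(u)+\lambda(\|\rho-\gamma\|_1-u)$. Lemmas \ref{l:dual} and \ref{l:mixedtester} give Eq.~(\ref{eq:cond}). In the experiment of Lemma \ref{l:feedback}, take $\rho^{\est}=N^{-1}\sum_i\gamma_i$. By convexity, an error implies $\sum_ic(\gamma_i,\rho)\ge N\ell(u)$. Summing Eq.~(\ref{eq:path}) over the erroneous records gives $R^{\rm ad}(\epsilon)\ge\ell(2\epsilon)$.

The hypothesis of Lemma \ref{l:mixedprior} holds for all small $u$, by Eqs.~(\ref{eq:ell}) and (\ref{eq:series}). Apply that lemma with $u=2a>2\epsilon$. Since $\sum_{\bm x}w_{\bm x}=d^N$, Lemma \ref{l:converse} gives $R^{\rm sep}(\epsilon)\le\ell(2a)$. Now let $a\downarrow\epsilon$.

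It remains to check the range for $d=2$. For $u\le1/6$, the power series give
\[
u/3\le\lambda\le0.35u,\qquad\lambda(1-\theta)\le0.21u^3,\qquad\ell(u)\ge u^2/6,\qquad\lambda u-\ell(u)\ge u^2/6 .
\]
These imply the hypothesis of Lemma \ref{l:mixedprior}. In Lemma \ref{l:mixedtester}, the first case needs no further restriction on $u$, and $A=\pm I$ is trivial. The remaining case is a pure $\sigma$, for which
\[
K(\sigma\|\rho)=-\log\Tr[\sigma\rho]\ge\tfrac14\|\rho-\sigma\|_1^2\ge\lambda\|\rho-\tilde\sigma\|_1-\lambda(1-\theta)-\lambda^2 .
\]
This suffices because $\lambda(1-\theta)+\lambda^2\le u^2/6$. $\square$

\subsection{The more general theorem}

{\bf Proof of Theorem \ref{th:general}:} Let $v$ be the right side of Eq.~(\ref{eq:general}). It is finite, since $D_{\mathcal T}$ is nonnegative and vanishes on point masses. The function $c-v$ satisfies Eq.~(\ref{eq:cond}). Apply Lemma \ref{l:feedback} to it, and take $\gamma^{\est}=N^{-1}\sum_i\gamma_i$. Convexity and Eq.~(\ref{eq:path}) give $\E_\rho[e^{Nc(\gamma^{\est},\rho)}]\le e^{Nv+o(N)}$, uniform in $\rho$.

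Conversely, take any adaptive experiment with testers in $\mathcal T$, any estimate and any prior $\pi$. Jensen's inequality gives
\[
\int\E_\rho\bigl[e^{Nc(\gamma^{\est},\rho)}\bigr]\,d\pi\ge\exp\Bigl[N\min_\gamma\int c(\gamma,\rho)\,d\pi\Bigr]\sum_{\bm x}\prod_{i=1}^NG_\pi\bigl(\Pi^{(i)}_{x_i}\bigr).
\]
Summing over $x_N$, then over $x_{N-1}$, and so on, shows that the last sum is at least $e^{-ND_{\mathcal T}(\pi)}$. The supremum over $\pi$ gives the lower bound $e^{Nv}$ for every $N$. $\square$

\end{document}
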